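# What Variational Feature Selection Guarantees When Naive Bayes Is Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm $\mathcal{VMI}_{naive}$ of Gao, Ver Steeg and Galstyan selects features by greedily increasing a Naive Bayes lower bound on mutual information. Its known guarantee covers fully observed trees, where the bound is exact along the greedy path. We ask what the algorithm achieves when the bound is not exact, and give an answer for every joint distribution. For a balanced binary label, the true information in the $T$ selected features is at least $1/33$ of the variance explained by any nonnegative combination, of total weight at most $T$, of the single-feature posterior means of the discarded features. If the algorithm restarts, the constant is $1/32$, and this is optimal. We deduce that the algorithm is a constant-factor approximation on binary symmetric and Gaussian latent trees of any depth, and remains competitive with such a tree when arbitrary features are added. In contrast, every criterion built from pairwise information terms can lose a factor of order $T$ on instances that the algorithm solves exactly.

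## 1 Introduction

A standard way to choose $T$ features is to maximize their mutual information with the class label. This quantity is hard to estimate, so practical filter methods use a surrogate. Most surrogates combine information terms that involve one or two features at a time [1].

Gao, Ver Steeg and Galstyan [2] instead maximize a variational lower bound [3]. Their algorithm $\mathcal{VMI}_{naive}$ uses the Naive Bayes posterior as the variational distribution. They prove that, on a fully observed tree rooted at the label, it selects children of the root until it has collected all the information. These children are conditionally independent, so Naive Bayes is correct on the selected set.

This leaves open what happens when Naive Bayes is wrong. The question arises even on trees. When the bound stops increasing, the algorithm restarts on the remaining features, and the nodes already selected become hidden variables. The bound is then no longer monotone, and the usual analysis of greedy selection does not apply.

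We show that the unmodified algorithm has a guarantee for every distribution. The guarantee concerns the *true* information of the selected features, which can be far larger than the bound reached. The idea is that Naive Bayes rejects a relevant feature only if its current prediction already correlates with that feature. To reject an informative group, the prediction must move far from the prior. A prediction that moves far from the prior without increasing the log loss must carry information, however poorly it is calibrated.

Sec. 2 recalls the algorithm and proves limits on its competitors. Sec. 3 gives the guarantee and applies it to latent trees. Sec. 4 shows that the constant is sharp and that the hypotheses are needed. Longer proofs are in the supplementary material.

## 2 Variational Feature Selection Background

### 2.1 The Naive Bayes Bound and the Algorithm

Let $x_1,\dots,x_D$ be discrete or continuous features. The label $y$ takes finitely many values, at least two, and has prior $p$. Put $\pi=\min_c p(c)\in(0,1/2]$. A *fair bit* is a uniform variable on $\{\pm1\}$. Information is measured in nats and all probabilities are exact. The selection problem is

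$$\mathrm{OPT}_T=\max_{|A|\le T}I(x_A:y).$$

For a set $B$ of features, the Naive Bayes posterior and the bound of [2] are

$$q_B(c)\propto p(c)\prod_{j\in B}\frac{p(c|x_j)}{p(c)},\qquad I_{LB}(B)=\mathbb E\ln\frac{q_B(y)}{p(y)}.$$

The bound is finite, and its gap is

$$I(x_B:y)-I_{LB}(B)=\mathbb E\,\mathrm{KL}\big(p(\cdot|x_B)\,\|\,q_B\big).\tag{1}$$

The *gain* of a feature $j\notin B$ is

$$G_B(j)=I_{LB}(B\cup j)-I_{LB}(B)=I(x_j:y)-\mathbb E\ln\sum_c\frac{q_B(c)\,p(c|x_j)}{p(c)}.\tag{2}$$

**Runs and Restarts.** A *run* of $\mathcal{VMI}_{naive}$ starts from $B=\emptyset$ and repeatedly adds an unselected feature of largest gain, with ties broken arbitrarily. If no gain is positive, the run *stalls* and a new run begins on the remaining features. The algorithm halts when $T$ features have been selected in total, or when a run selects nothing.

We write $F$ for the output and $S\subseteq F$ for the set chosen in the first run. Every lower bound on $I(x_S:y)$ also holds for $I(x_F:y)$.

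### 2.2 Limitations of Low-Order Criteria

Say that a selection rule, possibly randomized, has *order $k$* if it depends on the distribution only through the law of $y$, the joint law of the features, and the numbers $I(x_B:y)$ with $|B|\le k$.

All the baselines in [2] have order 2: MIM, mRMR, JMI, CMIM, CIFE and $\mathcal{SPEC_{CMI}}$ (see [1, 4]). Indeed, these data determine every entropy involving at most two features and the label.

**Theorem 2.1 (Low-Order Barrier).** *Let $k\ge1$ and $T\ge2$. For every rule of order $k$ there is a distribution with a fair label and $T^2$ finite-valued features on which $\mathcal{VMI}_{naive}$ attains $\mathrm{OPT}_T\ge(1-1/e)\ln2$, while the rule obtains expected information at most $(k+1)(\ln 2)/T$.*

Four of these rules already fail with one hidden variable.

**Proposition 2.2 (One Hidden Bit).** *For every $T\ge3$ there is a tree model, whose only internal nodes are a fair label and one hidden fair bit, on which $\mathrm{OPT}_T>1/5$ but MIM, mRMR, JMI and CMIM obtain at most $T^{-1/2}$.*

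Both statements are proved in supplementary Sec. A.

## 3 Guarantees

### 3.1 A Stacking Benchmark

For random vectors indexed by the classes, define

$$\langle a,b\rangle=\mathbb E\sum_c\frac{a(c)b(c)}{p(c)},\qquad\|a\|^2=\langle a,a\rangle.$$

Let $s_j=p(\cdot|x_j)-p$ be the centered posterior given one feature. Let $u=\mathbf 1_y-p$ be the centered indicator vector of the label. For weights $w\ge0$, put $g_w=\sum_jw_js_j$ and

$$R(w)=\|u\|^2-\|u-g_w\|^2=2\sum_jw_j\|s_j\|^2-\|g_w\|^2.\tag{3}$$

The second equality uses $\mathbb E[u|x_j]=s_j$. Thus $R(w)$ is the squared error removed by a stacked regression [5] of the single-feature predictors. Let $R^*(A)$ be its supremum over nonnegative weights supported on $A$.

For a fair label we identify $s_j$ with the scalar $\mathbb E[y|x_j]$. Then $\langle s_i,s_j\rangle=\mathbb E[s_is_j]$, and $R(w)=1-\mathbb E(y-g_w)^2$ is the usual explained variance.

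Probability vectors $a,b$ satisfy $\|a-b\|_2^2\le\frac12\|a-b\|_1^2\le\mathrm{KL}(a\|b)$, where the last step is Pinsker's inequality. Hence random probability vectors satisfy

$$\pi\|a-b\|^2\le\mathbb E\,\mathrm{KL}(a\|b).\tag{4}$$

Since conditional expectation minimizes squared error, it follows that

$$R^*(A)\le\|p(\cdot|x_A)-p\|^2\le I(x_A:y)/\pi.\tag{5}$$

### 3.2 Arbitrary Distributions

**Lemma 3.1 (Small Gains Imply Information).** *For every set $B$ and all weights $w\ge0$ supported outside $B$,*

$$\pi^3R(w)\le4I(x_B:y)-2I_{LB}(B)+2\pi^2\sum_jw_jG_B(j).$$

*Proof.* Let $m=q_B-p$. The sum inside the logarithm in Eq. 2 equals $1+\sum_cm(c)s_j(c)/p(c)$. By $\ln(1+t)\le t$ and Eq. 4,

$$G_B(j)\ge I(x_j:y)-\langle s_j,m\rangle\ge\pi\|s_j\|^2-\langle s_j,m\rangle.$$

Multiply by $2w_j$, sum over $j$, and complete the square:

$$\pi R(w)-2\sum_jw_jG_B(j)\le2\langle g_w,m\rangle-\pi\|g_w\|^2\le\|m\|^2/\pi.$$

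It remains to bound $m$. By Eqs. 1 and 4,

$$\pi\|m\|^2\le2\pi\|p(\cdot|x_B)-p\|^2+2\pi\|p(\cdot|x_B)-q_B\|^2\le4I(x_B:y)-2I_{LB}(B).$$

Combining the last two displays proves the lemma. ∎

**Theorem 3.2 (Distribution-Free Guarantee).** *For every joint distribution, the first run $S$ satisfies the following.*

*Part I. If the first run stalls, then for all $w\ge0$ supported outside $S$,*
$$I(x_S:y)\ge\frac{(2\pi)^3}{32}R(w).$$

*Part II. In all cases, for all $w\ge0$ supported outside $S$ with $\sum_jw_j\le T$,*
$$I(x_S:y)\ge\frac{(2\pi)^3}{33}R(w).$$

*Part III. Let $A$ be any set of at most $T$ features, possibly meeting $S$, with $\langle s_i,s_j\rangle\ge0$ for all $i,j\in A$. Then*
$$I(x_S:y)\ge\frac{(2\pi)^3}{35}R^*(A).$$

For a fair label the factor $(2\pi)^3$ equals one.

*Proof.* Write $I=I(x_S:y)$.

1) At a stall, $I_{LB}(S)\ge0$ and every gain is nonpositive. Lemma 3.1 gives $\pi^3R(w)\le4I$, which is Part I.

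2) By Part I, we may assume that the first run makes $T$ steps. Let $L_t$ be the bound after $t$ steps, so that $0=L_0<\dots<L_T\le I$. Every feature in the support of $w$ was a candidate at every step. Apply Lemma 3.1 after $t<T$ steps and use $2\pi^2\le1/2$. With $\Delta=\pi^3R(w)-4I$, this gives

$$\Delta+2L_t\le\tfrac T2(L_{t+1}-L_t).$$

Thus $\Delta+2L_{t+1}\ge(1+4/T)(\Delta+2L_t)$, and so

$$\Delta+2I\ge(1+4/T)^T\Delta.$$

For $T\ge8$ we have $(1+4/T)^T\ge(3/2)^8>17$, so $\Delta\le I/8$. For $T<8$, Lemma 3.1 with $B=\emptyset$ gives $\pi^3R(w)\le TL_1/2\le4I$. In both cases $\pi^3R(w)\le33I/8$, which is Part II.

3) For $w\ge0$ supported on $A$ and $j\in A$, we have $\partial R/\partial w_j\le2(1-w_j)\|s_j\|^2$. We may therefore assume that all $w_j\le1$, so that $\sum_jw_j\le T$.

Split $w=w'+w''$ into its parts inside and outside $S$. Since $\langle g_{w'},g_{w''}\rangle\ge0$, Eq. 5 and Part II give

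$$R(w)\le R(w')+R(w'')\le\frac I\pi+\frac{33I}{(2\pi)^3}\le\frac{35I}{(2\pi)^3}.\qquad∎$$

**Recalibration.** The proof of Lemma 3.1 also works with $p(\cdot|q_B)$ in place of $p(\cdot|x_B)$. Hence Part I holds with $I(q_S:y)$ on the left: the guaranteed information can be recovered by recalibrating the Naive Bayes output.

### 3.3 Approximation Under Latent Tree Models

We consider two models on a finite rooted tree. In both, the root is a fair label, and each other node is drawn given its parent using independent randomness.

**Bit Trees.** Every internal node is a fair bit. The features are the leaves, and their conditional laws are arbitrary. An observed internal node is represented by a leaf that copies it. This class includes every Naive Bayes model with a fair label, and every zero-field Ising tree with any set of hidden nodes.

**Gaussian Trees.** Each non-root node equals a multiple of its parent plus centered Gaussian noise of positive variance. Any set of non-root nodes may serve as the features. Up to an affine change of variables, this includes the synthetic model of [2] with any nodes hidden.

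**Theorem 3.3 (Latent Trees Among Arbitrary Features).** *Let $|A|\le T$. No assumption is made on the features outside $A$.*

*Part I. If $(y,x_A)$ follows a bit tree, then*
$$I(x_S:y)\ge\frac{I(x_A:y)}{47}.$$

*Part II. If $(y,x_A)$ follows a Gaussian tree, then*
$$I(x_S:y)\ge\frac{1-e^{-2I(x_A:y)}}{35}\ge\frac{I(x_A:y)}{35}.$$

The proof is in supplementary Sec. B. Both classes are closed under discarding features. So if all the features follow one such model, then $I(x_F:y)\ge\mathrm{OPT}_T/47$ for every budget. The constant does not depend on the depth, degrees or edge strengths, and the algorithm does not need to know the tree.

## 4 Worst-Case Examples

**Theorem 4.1 (Sharpness).** *For every $\delta>0$ there is an instance with a fair label and class-conditionally Gaussian features on which the first run stalls. It has a set $A$ of at most $T$ conditionally independent features, disjoint from $F$, with $I(x_A:y)>0$ and*

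$$I(x_F:y)\le\Big(\frac1{32}+\delta\Big)R(\mathbf 1_A),\qquad I(x_F:y)\le\Big(\frac1{16}+\delta\Big)I(x_A:y),\qquad I_{LB}(S)\le\delta\,I_{LB}(A).$$

The first inequality shows that 32 is optimal in Theorem 3.2, even if all later runs are counted.

The second shows that no constant above $1/16$ is possible in Theorem 3.3. For comparison, Part II of that theorem gives $1/17.5$ in the limit of weak signals.

The third shows that the first run can be an arbitrarily poor maximizer of its own objective. Our guarantees therefore cannot be obtained by bounding $I_{LB}(S)$ from below.

**Proposition 4.2 (Limits of the Guarantee).** *For a fair label, each of the following ratios can be arbitrarily small.*

*Part I. The ratio $I(x_F:y)/R(w)$, where $w\ge0$ and $\sum_jw_j\le T$, if the support of $w$ may meet $S$.*

*Part II. The ratio $I(x_F:y)/\max_{|A|\le T}I_{LB}(A)$, on a tree with one hidden node taking four values.*

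So the sign condition in Part III of Theorem 3.2 cannot be dropped. Nor can the benchmark $R$ be replaced by $I_{LB}$, or Theorem 3.3 be extended to all discrete latent trees. The constructions are in supplementary Sec. C.

## 5 Related Work

Forward selection for Naive Bayes goes back to Langley and Sage [6]. The closest guarantee that we know is the theorem for fully observed trees in [2]. When all features are conditionally independent, mutual information is submodular and greedy selection achieves the better ratio $1-1/e$ [7]. Amiridi, Kargas and Sidiropoulos [8] apply submodularity to the information about a latent class $z$, at an additive cost $I(x:z|y)$. Beraha et al. [9] bound prediction error using high-dimensional conditional mutual information.

Das and Kempe [10] and Elenberg et al. [11] analyze greedy methods that refit a model at each step, with ratios governed by spectral or curvature conditions. Averaging the gains over a competing solution, as in Lemma 3.1, is standard in that literature. The algorithm studied here fits no weights, and its objective cannot serve as the measure of its success.

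Evans, Kenyon, Peres and Schulman [12] compared root information on Ising trees with linear estimators and electrical conductance. Lemma B.1 is a version of their comparison that allows arbitrary leaf channels. Its recursion follows Marchal's percolation bound [13]; see also Pemantle and Peres [14].

Cover and Van Campenhout [15] showed that the quality of small feature sets says little about that of large ones. Theorem 2.1 is a quantitative statement of this kind, on instances that remain easy for $\mathcal{VMI}_{naive}$. Prescribing information values by independent secret sharing schemes [16] is a known device; see Rauh [17].

## 6 Conclusion

The Naive Bayes variational bound can guide feature selection well even when it is far from exact. For every distribution, $\mathcal{VMI}_{naive}$ competes with nonnegative stacks of the features it discards, and we found the optimal constant for a fair label at a restart. On two broad classes of latent trees, this gives a constant-factor approximation to the original selection problem. We have not determined the optimal dependence on $\pi$, and we do not know whether $\mathcal{VMI}_{pairwise}$ has a similar guarantee.

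# Supplementary Material

## A Lower Bounds for Low-Order Criteria

A feature *reveals* a bit with probability $\alpha$ if it equals the bit with that probability and equals $0$ otherwise, using an independent coin.

*Proof of Theorem 2.1.* Put $\lambda=1-1/T$. For each $T$-subset $A$ of $\{1,\dots,T^2\}$, construct a system $(y^A,v^A)$ as follows.

- Draw a fair bit $y^A$. For $j\in A$, let $v_j^A$ reveal it with probability $1/T$.
- Independently draw $N\in\{1,\dots,k,\infty\}$ with $\Pr(N>b)=\lambda^{\min(b,k)}$ for integers $b\ge0$.
- For $j\notin A$, let $v_j^A$ display $N$. If $N$ is finite, it also displays $f(j)$, where $f$ is a uniform polynomial of degree less than $N$ with $f(0)=y^A$, over a prime field of size greater than $T^2$.

Any $N$ of the values $f(j)$ determine $y^A$, and fewer are independent of it. So $v^A_B$ either determines the bit or leaves it uniform, and

$$I(v^A_B:y^A)=\big(1-\lambda^{|B\cap A|+\min(k,|B\setminus A|)}\big)\ln2.\tag{6}$$

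Draw all these systems independently, and let feature $x_j$ be the tuple $(v_j^A)_A$. *Instance $A$* uses these features with the label $y=y^A$. In that instance, $I(x_B:y)$ is given by Eq. 6.

The features have the same law in all instances. For $|B|\le k$, Eq. 6 does not depend on $A$. Hence the output $B$ of a rule of order $k$ has the same law in all instances. If $A$ is uniformly random, then $\mathbb E|B\cap A|\le1$. Since $1-\lambda^n\le n/T$, the expected information is at most $(k+1)(\ln2)/T$ in some instance.

Now run $\mathcal{VMI}_{naive}$ on any instance. Each $s_j$ equals $y$ on an event $E_j$ of probability $1/T$, and is zero otherwise. For $j\notin A$, this event is $\{N=1\}$. That event and the $T$ events with $j\in A$ are mutually independent.

We have $I_{LB}(B)=\Pr(\bigcup_{j\in B}E_j)\ln2$, so each step adds a new event. The output therefore contains at most one feature outside $A$. By Eq. 6, it attains the maximum value $(1-\lambda^T)\ln2\ge(1-1/e)\ln2$. ∎

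*Proof of Proposition 2.2.* All four rules begin by maximizing $I(x_j:y)$. After that they use the following scores, where $i$ ranges over the selected features.

| Rule | Score of candidate $j$ |
|---|---|
| MIM | $I(x_j:y)$ |
| mRMR | $I(x_j:y)-\operatorname{mean}_iI(x_i:x_j)$ |
| JMI | $\operatorname{mean}_iI(x_j:y\mid x_i)$ |
| CMIM | $\min_iI(x_j:y\mid x_i)$ |

Put $J=T^{-1/2}<\ln2$ and $\kappa=J/2$. Let $z$ be a fair bit with $I(z:y)=J$. Take $T$ *bad* features that reveal $z$ with probability $\kappa$, and $T$ *good* features that reveal $y$ with probability $1/(4T\ln2)$.

Distinct bad features satisfy

$$I(x_j:y)=\kappa J,\qquad I(x_i:x_j)=\kappa^2\ln2,\qquad I(x_j:y|x_i)=\kappa(1-\kappa)J.$$

As long as only bad features have been selected, all four scores of a bad candidate exceed $\kappa J/2$. A good candidate is independent of the bad features given $y$, so its scores are at most its own information $1/(4T)=\kappa J/2$.

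Each rule thus selects only bad features and obtains at most $I(z:y)=J$. The good features together carry at least $(1-e^{-1/(4\ln2)})\ln2>1/5$. ∎

## B Approximation Under Latent Tree Models

Theorem 3.3 follows from Part III of Theorem 3.2 and the two lemmas below. For the constants, note that $35\cdot\frac43<47$ and that $1-e^{-2t}\ge t$ on $[0,\ln2]$.

In both models, each edge between non-leaf bits, or between Gaussian-tree nodes, has a coefficient $\theta$ with $\mathbb E[\text{child}\mid\text{parent}]=\theta\cdot\text{parent}$. By changing signs of nodes, we may assume $\theta\ge0$. A subtree below an edge with $\theta=0$ is independent of the rest of the tree and can be deleted. So assume every $\theta>0$.

We use one elementary fact. Let $z$ be a fair bit, and let $g$ be centered with $a=\mathbb E[zg]\ge0$. Then $g=az+\xi$ with $\mathbb E[\xi|z]=0$. Call $C=a^2/\mathbb E\xi^2$ the *signal-to-noise ratio* of $g$. The best nonnegative multiple of $g$ explains the fraction $C/(1+C)$ of the variance of $z$.

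**Lemma B.1 (Bit Trees).** *If $(y,x_A)$ follows a bit tree, then $\mathbb E[s_is_j]\ge0$ on $A$, and $I(x_A:y)\le\frac43R^*(A)$.*

*Proof.* Let $z_j$ be the parent of leaf $j$. Put $t_j=\mathbb E[z_j|x_j]$ and $\kappa_j=\mathbb Et_j^2$. Then $s_j$ is a positive multiple of $t_j$, and $\mathbb E[t_j|z_j]=\kappa_jz_j$. For $i\ne j$,

$$\mathbb E[t_it_j]=\kappa_i\kappa_j\,\mathbb E[z_iz_j]\ge0.$$

This proves the first claim.

For an internal node $z$ and a set $B$ of leaves below it, let $R$ be the supremum of the variance of $z$ explained by nonnegative combinations of $(t_j)_{j\in B}$. Define

$$C=\frac R{1-R}\in[0,\infty],\qquad Z=\mathbb E\sqrt{1-\mathbb E[z|x_B]^2}.$$

Here $Z$ is the Bhattacharyya coefficient of the two conditional laws of $x_B$. We prove by induction up the tree that

$$Z\ge e^{-C}.\tag{7}$$

***A single leaf.*** For leaf $j$ and its parent, $R=\kappa_j$. So $Z\ge1-\kappa_j=1/(1+C)\ge e^{-C}$.

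***Moving up an edge.*** Replace $z$ by its parent, keeping $B$ fixed. The new explained variance is $R'=\theta^2R$. With $\zeta=\sqrt{1-\mathbb E[z|x_B]^2}$, Jensen's inequality gives

$$Z'=\mathbb E\sqrt{1-\theta^2+\theta^2\zeta^2}\ge\sqrt{1-\theta^2+\theta^2Z^2}.$$

Let $\Psi(R)=1-e^{-2R/(1-R)}$, with $\Psi(1)=1$. Eq. 7 says that $1-Z^2\le\Psi(R)$. The ratio $\Psi(R)/R$ is nonincreasing, because its logarithmic derivative with respect to $C$ is

$$\frac2{e^{2C}-1}-\frac1{C(1+C)}\le0.$$

Therefore $1-Z'^2\le\theta^2(1-Z^2)\le\theta^2\Psi(R)\le\Psi(R')$, as required.

***Joining branches.*** Different branches below $z$ are independent given $z$, so $Z=\prod_kZ_k$. It suffices to show that $C\ge\sum_kC_k$. This is immediate if some $C_k$ is infinite.

Otherwise, take a nonnegative combination $g_k=a_kz+\xi_k$ from each branch, omitting those with $a_k=0$. The $\xi_k$ are uncorrelated. Hence $\sum_k(a_k/\mathbb E\xi_k^2)\,g_k$ has signal-to-noise ratio $\sum_ka_k^2/\mathbb E\xi_k^2$. Taking suprema completes the induction.

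At the root, $I(x_A:y)=\mathbb E\,\phi(\mathbb E[y|x_A])$, where

$$\phi(t)=\tfrac{1+t}2\ln(1+t)+\tfrac{1-t}2\ln(1-t).$$

Both $\phi(t)$ and $1-\sqrt{1-t^2}$ have value and derivative zero at $t=0$. Their second derivatives are $(1-t^2)^{-1}$ and $(1-t^2)^{-3/2}$. So $\phi(t)\le1-\sqrt{1-t^2}$, and

$$I(x_A:y)\le1-Z\le1-e^{-C}\le\frac43\cdot\frac C{1+C}=\frac43R^*(A).$$

The last inequality is trivial for $C\ge3$. For $C<3$ it is equivalent to $\ln(1+C)-\ln(1-C/3)-C\ge0$. This function vanishes at zero and has derivative $\frac1{1+C}+\frac1{3-C}-1\ge0$. ∎

**Lemma B.2 (Gaussian Trees).** *If $(y,x_A)$ follows a Gaussian tree, then $\mathbb E[s_is_j]\ge0$ on $A$, and $R^*(A)\ge1-e^{-2I(x_A:y)}$.*

*Proof.* Rescale the features so that, given $y$, we have $x_A\sim N(y\mu,\Sigma)$ with $\Sigma_{jj}=1$. The entries of $\mu$ are positive and those of $\Sigma$ are nonnegative.

We first show that $\beta=\Sigma^{-1}\mu$ is nonnegative. As a function of a node's value $z$, the likelihood of the features strictly below it is proportional to $\exp(-\lambda z^2/2+zh)$. Here $\lambda\ge0$ is a constant and $h$ is a nonnegative combination of features.

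This follows by induction, since the pairs $(\lambda,h)$ add over children. An observed child $x$ with noise variance $\sigma^2$ contributes $(\theta^2,\theta x)/\sigma^2$. A hidden child with pair $(\lambda,h)$ contributes $(\theta^2\lambda,\theta h)/(1+\sigma^2\lambda)$. At the root, $h=\beta^\top x_A$, so $\beta\ge0$.

The sufficient statistic $\beta^\top x_A$ has signal-to-noise ratio $C=\mu^\top\Sigma^{-1}\mu$. The capacity formula for the Gaussian channel gives $I(x_A:y)\le\frac12\ln(1+C)$.

Next, $s_j=\tanh(\mu_jx_j)$. Put $\kappa_j=\mathbb Es_j^2$ and $\hat s_j=s_j/\sqrt{\kappa_j(1-\kappa_j)}$. Given $y$, the variable $\hat s_j$ has variance one and mean $\nu_jy$, where $\nu_j=\sqrt{\kappa_j/(1-\kappa_j)}$. A conditional mean predicts at least as well as a linear function, so $\kappa_j\ge\mu_j^2/(1+\mu_j^2)$. Thus $\nu_j\ge\mu_j$. Moreover,

$$0\le\operatorname{Cov}(\hat s_i,\hat s_j\mid y)\le\Sigma_{ij}.$$

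The lower bound holds for increasing functions of a nonnegatively correlated Gaussian pair, and it gives $\mathbb E[s_is_j]\ge0$. The upper bound is Gebelein's inequality [18]: functions of the two coordinates of a Gaussian pair with correlation $\rho$ have correlation at most $|\rho|$.

Since $\beta\ge0$, the combination $\sum_j\beta_j\hat s_j$ has signal-to-noise ratio at least $(\beta^\top\mu)^2/\beta^\top\Sigma\beta=C$. Hence $R^*(A)\ge C/(1+C)\ge1-e^{-2I(x_A:y)}$. ∎

## C Generating the Worst-Case Examples

**Weak Gaussian Signals.** Fix a positive semidefinite matrix $\Gamma$ with diagonal entries $d_j>0$. Let $x=\varepsilon yd+\xi$, where $\xi\sim N(0,\Gamma)$ is independent of the fair label $y$.

Then $s_j=\tanh(\varepsilon x_j)$, and $I_{LB}(B)=\mathbb E[yh-\ln\cosh h]$ with $h=\varepsilon\sum_{j\in B}x_j$. Taylor expansion as $\varepsilon\to0$ gives

$$G_B(j)=\frac{\varepsilon^2}2\Big(d_j-2\sum_{i\in B}\Gamma_{ij}\Big)+O(\varepsilon^4),\qquad R(w)=\varepsilon^2\big(2w^\top d-w^\top\Gamma w\big)+O(\varepsilon^4).\tag{8}$$

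Call $d_j-2\sum_{i\in B}\Gamma_{ij}$ the *leading gain*. There are finitely many sets $B$. So for small enough $\varepsilon$, every strict comparison of a leading gain with zero, or with another leading gain, also holds for the actual gains.

We also use the following bound. If $v\sim N(\varepsilon y\mu,\Sigma)$ given $y$, with $\Sigma$ invertible, then

$$I(v:y)\le\mathbb E\,\mathrm{KL}\big(N(\varepsilon y\mu,\Sigma)\,\|\,N(0,\Sigma)\big)=\tfrac12\varepsilon^2\mu^\top\Sigma^{-1}\mu.\tag{9}$$

*Proof of Theorem 4.1.* We lead the algorithm through a chain of blocks. Each block adds information but barely increases the bound. The chain then causes a much better block to be rejected.

1) *Parameters.* Take $K\ge2$ and define $\theta$ by $1-2\theta=K^{-1/2}$. Let $\Sigma$ be the $K\times K$ tridiagonal matrix with $1$ on the diagonal and $\theta$ next to it. Its eigenvalues are at least $1-2\theta$. Put

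$$Q=\mathbf 1^\top\Sigma^{-1}\mathbf 1,\qquad\gamma=4\theta K/Q,\qquad a=\gamma^2Q=4\theta K\gamma.$$

In particular, $a<2K\gamma$.

We have $(1+2\theta)\mathbf 1=\Sigma\mathbf 1+\theta(e_1+e_K)$. The triangle inequality in the norm defined by $\Sigma^{-1}$ gives $(1+2\theta)\sqrt Q\le\sqrt{2K}+K^{1/4}$. Hence, as $K\to\infty$,

$$Q\le(\tfrac12+o(1))K,\qquad a=16\theta^2K^2/Q\ge(8-o(1))K.\tag{10}$$

2) *Features.* Draw $b=(b_1,\dots,b_K)\sim N(0,\Sigma)$, and set $b_{K+1}=\gamma\mathbf 1^\top\Sigma^{-1}b$. This last variable has variance $a$ and covariance $\gamma$ with each earlier $b_k$. Write $a_k=\operatorname{Var}b_k$.

Choose increasing positive integers $n_1,\dots,n_{K+1}$ such that

$$a_{k+1}/n_{k+1}<(1-2\theta)/n_k.\tag{11}$$

Block $k$ consists of the $n_k$ features

$$x_{k,i}=\frac{\varepsilon a_ky+b_k}{n_k}+\eta_{k,i}-\bar\eta_k.$$

Here the $\eta_{k,i}\sim N(0,a_k/n_k)$ are independent of each other and of $(y,b)$, and $\bar\eta_k$ is their mean over block $k$.

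Given $y$, the features in block $k$ are independent with variance $a_k/n_k$. Features in different blocks $k,l$ have covariance $\operatorname{Cov}(b_k,b_l)/(n_kn_l)\ge0$. So Eq. 8 applies.

Let $T=\sum_{k\le K+1}n_k$, and let $A$ be block $K+1$. Supply $T$ identical copies of each feature in the first $K$ blocks.

3) *The run.* A copy of a feature already in the current run has leading gain at most $-d_j<0$.

Suppose the run contains one copy of each feature in blocks $1,\dots,k-1$, together with a proper subset of block $k\le K$. A new feature of block $k$ has leading gain $(1-2\theta)/n_k$, or $1/n_1$ if $k=1$. A feature of a later block $l$ has leading gain at most $a_l/n_l$, which is smaller by Eq. 11.

The run therefore takes blocks $1,\dots,K$ in order. Each feature of $A$ then has leading gain $(a-2K\gamma)/n_{K+1}<0$, and the run stalls. Later runs repeat this pattern with unused copies until the budget is exhausted. No feature of $A$ is selected.

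4) *The values.* The block sums $\varepsilon y+b_k$, for $k\le K$, are sufficient for $y$ among the first $K$ blocks. Eq. 9 gives $I(x_F:y)\le\varepsilon^2Q/2$. By Eq. 8 and conditional independence within $A$, up to errors $O(\varepsilon^4)$,

$$R(\mathbf 1_A)=\varepsilon^2a,\qquad I(x_A:y)=I_{LB}(A)=\frac{\varepsilon^2a}2,\qquad I_{LB}(S)=\frac{\varepsilon^2}2\Big(1+\frac{K-1}{\sqrt K}\Big).$$

Choose $K$ large and then $\varepsilon$ small. All three inequalities follow from Eq. 10. ∎

*Proof of Proposition 4.2.*

1) Use a weak Gaussian signal with

$$\Gamma=\begin{pmatrix}1&-1&-2\\-1&1&2\\-2&2&9\end{pmatrix},$$

which is positive semidefinite. Supply $T\ge3$ copies of feature 3.

The first run takes feature 3 and then feature 1. Feature 2 now has leading gain $-1$, and each copy of feature 3 has leading gain $-5$, so the run stalls. Each later run takes only one copy of feature 3.

Eq. 9, applied to features 1 and 3, gives $I(x_F:y)\le13\varepsilon^2$. The weights $w_1=w_2=T/2$ give $R(w)=2T\varepsilon^2+O(\varepsilon^4)$. Take $T$ large and then $\varepsilon$ small.

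2) Let $E$ be an event of probability $\alpha\in(0,1)$, independent of $y$. Supply $T$ copies of $x_0=y\mathbf 1_E$. On $E$, let $x_1,\dots,x_T$ all equal $y$. Off $E$, let them be conditionally independent signs with mean $\tau y$, where $\tau>0$. This is a tree with the single hidden node $(y,\mathbf 1_E)$.

For $j\ge1$, as $\tau\to0$,

$$I(x_j:y)\to\phi(\alpha)<\alpha\ln2=I(x_0:y),\qquad G_{\{0\}}(j)\to\tfrac{1-\alpha}2\ln(1-\alpha^2)<0,$$

with $\phi$ as in Sec. B. A second copy of $x_0$ has gain zero. So for a small fixed $\tau$, independent of $T$, every run selects just one copy of $x_0$. Thus $I(x_F:y)=\alpha\ln2$.

For $A=\{1,\dots,T\}$, the Naive Bayes log odds are a fixed positive multiple of $\sum_{j\in A}x_j$. By Hoeffding's inequality, $y\sum_{j\in A}x_j\ge\tau T/2$ except with probability at most $e^{-\tau^2T/8}$. The log loss is always $O(T)$, so its expectation tends to zero. Hence $I_{LB}(A)\to\ln2$ as $T\to\infty$. The ratio tends to $\alpha$, which is arbitrary. ∎
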